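# A Multiplier Branching Approach of Optimal Order for Convex Programs with a Fixed Number of Bilinear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic approach is proposed for minimizing a convex function over a compact convex set subject to $k$ bilinear equations $w_i=\xi_i\eta_i$, where $k$ is fixed and each equation may be violated by $\epsilon$. When the terms have separate factors, the primal-relaxed dual method and every piecewise convex relaxation fixed in advance need of the order of $\epsilon^{-k}$ subproblems or pieces in the worst case. It is shown that a branch-and-bound algorithm guided by the multipliers of a short sequence of primal problems needs only $O(\epsilon^{-k/2})$ exactly solved convex subproblems. No constraint qualification is assumed. In the worst case over the convex set, no algorithm that accesses this set through convex subproblems achieves a smaller order. For general twice continuously differentiable equations, upper and lower exponents are obtained from the inertia of the Hessians. They coincide for (a) products, quotients and nonaffine univariate functions, (b) scalar quadratic equations, and (c) almost every block of quadratic equations.

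**Key Words.** Global optimization, bilinear equations, factorable programming, branch and bound, worst-case complexity.

## 1. Introduction

Many nonconvex models are convex except for a few equations of the form $w=\xi\eta$, such as a flow times a concentration or a price times a demand. Deterministic methods reduce these models to convex subproblems. The main approaches are: (a) decomposition, which fixes one factor of each product (Refs. 1 and 2); (b) spatial branch and bound (Refs. 3–6); (c) piecewise convex relaxations with binary variables (e.g. Ref. 7); and (d) methods for low-rank nonconvexity (Refs. 8 and 9). A recent application with one bilinear equation per customer segment is given in Ref. 10.

Floudas and Visweswaran (Ref. 1) proved that their primal-relaxed dual algorithm, GOP, terminates finitely if the primal problems are feasible and have bounded multipliers. Their result leaves open how many subproblems are needed, by GOP or by any other method. This paper answers that question for a fixed number $k$ of products with separate factors.

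The usual discretizations lead to the order $\epsilon^{-k}$. One may locate one factor of each product to within $\epsilon$, or both factors to within $\sqrt\epsilon$, or write each product as a difference of two squares. We know of no earlier guarantee with a smaller exponent. For an *inequality* $w\ge\xi\eta$ it is classical that partitioning $\xi-\eta$ suffices, and Vavasis (Ref. 9) obtained the order $\epsilon^{-r/2}$ for a quadratic objective with $r$ negative eigenvalues. That argument does not apply to an *equation*, whose two sides are convex along different directions. Bounds from the study of the cluster problem (e.g. Ref. 11) rest on growth conditions near the minimizers, which are not assumed here.

We prove that the optimal order is $\epsilon^{-k/2}$ in the worst case over the convex part of the model. A product therefore costs no more than a square. The order is attained by spatial branch and bound with the usual relaxations and a new branching rule.

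Several ingredients are borrowed. The primal problems are steps of successive linear programming (Ref. 12). Multipliers guide the partition in Ref. 1, and they are used in branching heuristics such as violation transfer (Refs. 5 and 6) and the rule of Ref. 13. The counting argument is a quantitative form of Minty's parametrization of monotone sets (Ref. 14), which Pass (Ref. 15) used to bound dimensions by a signature in optimal transport. The lower bounds combine the adversary method of Ref. 16 with a midpoint argument of the kind used in Ref. 17. The new step is to combine multipliers from different ancestors of a node into one inequality that controls all refined terms simultaneously.

Section 2 states the problem. Sections 3 and 4 present the subproblems and their properties, and Section 5 gives the algorithm. The upper and lower bounds are proved in Sections 6 and 7. Section 8 treats bilinear and factorable problems, Section 9 gives a geometrical interpretation, and Section 10 treats quadratic and general smooth equations.

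## 2. Statement of the Problem

Consider the problem

$$\min_{x\in X}\ f(x),\qquad \text{s.t.}\quad h_i(x):=\varphi_i(z_i(x))-w_i(x)=0,\quad i=1,\dots,k, \tag{1}$$

under the following assumptions.

*Conditions (B)*

(a) $X\subset\mathbb R^n$ is compact and convex, and $f:\mathbb R^n\to\mathbb R$ is convex.

(b) The maps $z_i:\mathbb R^n\to\mathbb R^{d_i}$ and $w_i:\mathbb R^n\to\mathbb R^{m_i}$ are affine, with $d_i,m_i\ge1$ and $z_i(X)\subseteq Z_i:=[0,1]^{d_i}$.

(c) The map $\varphi_i$, with values in $\mathbb R^{m_i}$, is twice continuously differentiable near $Z_i$.

The $i$th equation is called *block* $i$. A bilinear equation has $z_i=(\xi_i,\eta_i)$ and $\varphi_i=\xi_i\eta_i$. Blocks may share variables. The unit cubes are obtained by scaling, and inequalities are converted with bounded slack variables.

Throughout, $|\cdot|$ is the maximum norm and $\|\cdot\|$ is the 1-norm.

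**Definition 2.1.** A point $x\in X$ is *$\epsilon$-feasible* if $|h_i(x)|\le\epsilon$ for all $i$. Let $f^*$ be the optimal value of (1), with $f^*=+\infty$ if (1) is infeasible. An algorithm *solves (1) to tolerance $\epsilon$* if it returns an $\epsilon$-feasible point with $f(x)\le f^*$, or correctly declares (1) infeasible.

**Definition 2.2.** Consider the Hessians $\nabla^2(a^T\varphi_i)(z)$ for $z\in Z_i$ and $a\ne0$. Let $p_i$ be the smallest number of positive eigenvalues among them, and $q_i$ the largest number of negative eigenvalues. Set

$$\nu_i=d_i-p_i,\qquad \nu=\sum_i\nu_i,\qquad q=\sum_i q_i,\qquad d=\sum_i d_i .$$

Clearly $q_i\le\nu_i$, with equality if all these Hessians are nonsingular. Replacing $a$ by $-a$ shows that $2p_i\le d_i$, so $\nu_i\ge1$. A bilinear equation has $d_i=2$ and $p_i=q_i=\nu_i=1$.

Fix $L>0$ such that $|\varphi_i''(z)[u,v]|\le 2L|u||v|$ for all $i$, $z\in Z_i$, $u$ and $v$. Define

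$$R_i(z,z')=\varphi_i(z')-\varphi_i(z)-\varphi_i'(z)(z'-z).$$

Then, for $z,z'\in Z_i$,

$$|R_i(z,z')|\le L|z'-z|^2,\qquad |(\varphi_i'(z')-\varphi_i'(z))v|\le 2L|z'-z||v|. \tag{2}$$

Finally, let $\delta$ be the largest of the numbers $1,\frac12,\frac14,\dots$ with $3L\delta^2\le\epsilon$. Then $\delta^{-2}\le\max\{1,12L/\epsilon\}$.

## 3. Relaxed and Primal Problems

A *box* is a product $Q=Q_1\times\dots\times Q_k$ of closed dyadic cubes $Q_i\subseteq Z_i$ with sides $\rho_i\ge\delta$. The vector $\rho$ is its *shape*. Block $i$ is *open* in $Q$ if $\rho_i>\delta$, and *closed* if $\rho_i=\delta$.

### 3.1. The Relaxed Problem

Let $c_i$ be the center of $Q_i$. The **Relaxed Problem** is

$$\min_{x\in X} f(x),\quad\text{s.t.}\quad z_i(x)\in Q_i,\quad \big|\varphi_i(c_i)+\varphi_i'(c_i)(z_i(x)-c_i)-w_i(x)\big|\le \tfrac14L\rho_i^2\quad\forall i. \tag{3}$$

By (2), every feasible point of (1) whose arguments lie in $Q$ is feasible for (3). Any solution $x_Q$ of (3) satisfies

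$$z_i(x_Q)\in Q_i,\qquad |h_i(x_Q)|\le L\rho_i^2\quad\forall i. \tag{4}$$

Only these two facts are used. Any other closed convex relaxation having them, such as the McCormick relaxation of a product, may replace (3).

### 3.2. The Primal Problems

Start from $x^0=x_Q$. At step $s=0,1,\dots$, put $r=2^{-s}$ and define

$$\ell_i(x)=h_i(x^s)+h_i'(x^s)(x-x^s),\qquad T=\{x:\ |z_i(x)-z_i(x^s)|\le r\rho_i/2\ \ \forall i\},$$

$$\beta_i=\begin{cases}0,& i\text{ open},\\ |h_i(x^s)|+Lr^2\rho_i^2,& i\text{ closed}.\end{cases}$$

Note that on $X$,

$$h_i(x)=\ell_i(x)+R_i(z_i(x^s),z_i(x)). \tag{5}$$

The **Primal Problem** of step $s$ is

$$P^s=\min_{x\in X\cap T} f(x),\qquad\text{s.t.}\quad|\ell_i(x)|\le\beta_i\quad\forall i, \tag{6}$$

and $x^{s+1}$ is a solution of it. The sequence stops at the first $\epsilon$-feasible iterate, possibly $x^0$, or at the first infeasible problem (6). In the latter case $P^s=+\infty$.

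**Property 3.1.** There are multipliers $(a_0,a_1,\dots,a_k)\neq0$, with $a_0\ge0$, such that

$$a_0\,(f(x)-P^s)+\sum_i a_i^T\ell_i(x)\ \ge\ \sum_i\|a_i\|\beta_i\qquad\forall x\in X\cap T. \tag{7}$$

If (6) is infeasible, then $a_0=0$ and the first term is omitted.

**Proof.** If (6) is feasible, the nonempty convex set

$$\{(t,\ \ell(x)-u):\ x\in X\cap T,\ \ t>f(x)-P^s,\ \ |u_i|\le\beta_i\ \forall i\}$$

does not contain the origin. Hence some nonzero linear form $(a_0,a)$ is nonnegative on it. Since $t$ can be increased, $a_0\ge0$. Letting $t$ decrease to $f(x)-P^s$ and maximizing $a^Tu$ gives (7). If (6) is infeasible, use the same argument without the coordinate $t$. □

**Remark 3.1.** These are Fritz John multipliers, and they are regarded as part of the solution of (6). If $X$ is a polytope and $f$ is linear, then (3) and (6) are linear programs. In that case (7) is supplied by a dual solution or a Farkas certificate.

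## 4. Mathematical Properties

### 4.1. The Primal Sequence

**Property 4.1.** Every iterate satisfies:

(a) $|z_i(x^s)-z_i(x_Q)|\le\rho_i$ for all $i$;

(b) $|h_i(x^s)|\le L4^{-s}\rho_i^2$ for open $i$;

(c) $|h_i(x^s)|\le\epsilon$ for closed $i$.

Consequently, at most $\log_2(\max_i\rho_i/\delta)$ primal problems are solved at $Q$.

**Proof.** Part (a) follows by summing the radii $2^{-s}\rho_i/2$. By (2) and (5),

$$|h_i(x^{s+1})|\le\beta_i+L4^{-s-1}\rho_i^2 .$$

Together with (4), this proves (b). For a closed block the residual grows by at most $\frac54L4^{-s}\delta^2$ at step $s$. It therefore never exceeds $(1+\frac53)L\delta^2\le\epsilon$, which proves (c). If the sequence reaches $s=\log_2(\max_i\rho_i/\delta)$, the open residuals are at most $L\delta^2$, and it stops. □

The next property selects the block to be bisected. It also turns the local inequality (7) into a global one.

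**Property 4.2.** Let $U\in(f(x_Q),+\infty]$. If the primal sequence ends at an $\epsilon$-feasible point, suppose that this point has objective value at least $U$. Then there is a first step $s$ with $P^s\ge U$, and its multiplier $a=(a_1,\dots,a_k)$ is nonzero. Scale it so that the weights

$$b_i=\|a_i\|\rho_i^2$$

sum to 1, and put $\zeta_i=z_i(x^s)$. Then:

(a) some open block $j$ has $b_j\ge 1/(2k)$;

(b) for every $x\in X$ with $f(x)\le U$,

$$\sum_i a_i^TR_i(\zeta_i,z_i(x))\ \le\ \sum_i a_i^Th_i(x)+2L\max_i\frac{|z_i(x)-\zeta_i|}{\rho_i}. \tag{8}$$

**Proof.** The sequence ends either with an infeasible primal problem or with an iterate of value at least $U>f(x^0)$. Hence the step $s$ exists. By its minimality, $f(x^s)<U\le P^s$. If $a=0$, then $a_0>0$, and (7) fails at $x=x^s$. Thus $a\ne0$.

Define the affine function

$$\Lambda(x)=\sum_i a_i^T\ell_i(x)-\sum_i\|a_i\|\beta_i .$$

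By (7), $\Lambda\ge0$ at all points of $X\cap T$ with $f\le U$. In particular this holds at $x^s$, where $\ell_i(x^s)=h_i(x^s)$. Property 4.1(b) and the definition of $\beta_i$ give

$$0\le\Lambda(x^s)\le Lr^2\Big(\sum_{i\ \rm open}b_i-\sum_{i\ \rm closed}b_i\Big)\le Lr^2. \tag{9}$$

The open weights therefore sum to at least $1/2$, which proves (a).

For (b), let $D$ be the maximum in (8) and put $\gamma=2D/r$. If $\gamma\le1$, then $x\in T$ and $\Lambda(x)\ge0$. If $\gamma>1$, the point $x^s+(x-x^s)/\gamma$ lies in $X\cap T$ and has $f\le U$. Nonnegativity of $\Lambda$ at that point, together with (9), yields

$$\Lambda(x)\ge-(\gamma-1)\Lambda(x^s)\ge-2LDr\ge-2LD .$$

In both cases $\sum_i a_i^T\ell_i(x)\ge-2LD$. By (5), this is (8). □

### 4.2. Directions of Positive Curvature

The following lemma is needed only in the analysis. Write $t_+=\max\{t,0\}$.

**Lemma 4.1.** There are $\mu\in(0,L]$ and integers $M_i\ge1$, depending only on the $\varphi_i$ and $L$, with the following property. For each $i$ and each $\rho\in\{1,\frac12,\frac14,\dots\}$, the pairs $(z,a)$ with $z\in Z_i$ and $a\neq0$ can be divided into at most

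$$M_i\big((p_i+1)/\rho\big)^{\nu_i}$$

classes, such that any two pairs $(z,a)$ and $(z',a')$ of one class satisfy

$$a^TR_i(z,z')\ \ge\ \|a\|\rho^2\big[\mu(t-1)_+^2-L(2t+1)\big],\qquad t=|z'-z|/\rho. \tag{10}$$

**Proof.** By homogeneity, assume that all multipliers have $\|a\|=1$. At each pair $(z,a)$ the Hessian of $a^T\varphi_i$ is positive definite on a subspace $V$ of dimension $p_i$, and this persists nearby. By compactness, the pairs are covered by finitely many sets $G\times A$, say $M_i$ of them, where $G\subseteq Z_i$ is convex. Each set has its own subspace $V$, and for a common $\mu\in(0,L]$,

$$a^T\varphi_i''(z)[v,v]\ge2\mu|v|^2\qquad\forall z\in G,\ a\in A,\ v\in V. \tag{11}$$

Assign every pair to one set that contains it.

Fix one set. In a basis matrix of $V$, select $p_i$ rows whose determinant has the largest absolute value, and split the coordinates accordingly as $z=(z^{(1)},z^{(2)})$. By Cramer's rule, $V=\{(y,By)\}$ for a matrix $B$ with entries in $[-1,1]$. Put $\pi(z)=z^{(2)}-Bz^{(1)}$. If $p_i=0$, take $\pi(z)=z$.

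On $Z_i$, each of the $\nu_i$ components of $\pi$ ranges over an interval of length at most $p_i+1$. Divide each range into at most $(p_i+1)/\rho$ intervals of length at most $\rho$. A class consists of the pairs assigned to $G\times A$ for which $\pi(z)$ lies in a given cell.

For two pairs of one class, $\Delta=z'-z$ can be written as $v+e$, with $v\in V$, $e=(0,\pi(\Delta))$ and $|e|\le\rho$. Every symmetric bilinear form satisfies $[\Delta,\Delta]=[v,v]+[e,2\Delta-e]$. The segment from $z$ to $z'$ lies in $G$, so (11) gives

$$a^TR_i(z,z')=\int_0^1(1-\theta)\,a^T\varphi_i''(z+\theta\Delta)[\Delta,\Delta]\,d\theta\ \ge\ \mu|v|^2-L|e|\,(2|\Delta|+|e|).$$

Since $|v|\ge(|\Delta|-\rho)_+$, inequality (10) follows. □

## 5. The Multiplier Branching (MB) Algorithm

**STEP 0** – *Initialization.* Set $U=+\infty$. Create a list containing the box $Z_1\times\dots\times Z_k$.

**STEP 1** – *Selection.* If the list is empty, stop. In that case return the incumbent if $U<+\infty$, and declare (1) infeasible otherwise. If the list is not empty, remove any box $Q$ from it.

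**STEP 2** – *Relaxed problem.* Solve (3). If it is infeasible or $f(x_Q)\ge U$, discard $Q$ and go to Step 1.

**STEP 3** – *Primal problems.* Generate the sequence of Section 3.2. If it ends at an $\epsilon$-feasible point of value less than $U$, make that point the incumbent and update $U$. If now $f(x_Q)\ge U$, discard $Q$ and go to Step 1.

**STEP 4** – *Branching.* Take the multiplier $a$ of the first primal problem at $Q$ with $P^s\ge U$. Select an open block $j$ that maximizes $\|a_j\|\rho_j^2$. Bisect all $d_j$ coordinates of $Q_j$, add the $2^{d_j}$ resulting boxes to the list, and go to Step 1.

**Remark 5.1.** The hypotheses of Property 4.2 hold whenever Step 4 is reached, so that step is well defined. The algorithm does not use the numbers $p_i$ or the subspaces of Lemma 4.1.

## 6. Finite Convergence and Number of Subproblems

**Theorem 6.1. (Global Optimality)** Under Conditions (B), the MB algorithm terminates and solves (1) to tolerance $\epsilon$.

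**Proof.** Only open blocks are bisected, so the tree is finite. The arguments $z_i(x)$ of any feasible point $x$ lie in some discarded box $Q$. Problem (3) is feasible for that box, and $f(x)\ge f(x_Q)\ge U$ when it is discarded. Since $U$ never increases, its final value is at most $f^*$. Every incumbent is $\epsilon$-feasible. □

A box that reaches Step 4 will be called *branched*. Its own multiplier may be negligible on most blocks. The next lemma recovers the missing blocks from its ancestors.

**Lemma 6.1.** Let $Q$ be a branched box of shape $\rho$, let $z_i=z_i(x_Q)$, and let $J=\{i:\rho_i<1\}$. There is a vector $\bar a=(\bar a_1,\dots,\bar a_k)$ such that

$$\sum_i\|\bar a_i\|\rho_i^2\le k,\qquad \|\bar a_i\|\rho_i^2\ge\frac1{32k^2}\quad\forall i\in J, \tag{12}$$

and such that the following holds. If $Q'$ has the same shape and is branched after $Q$, and $z_i'=z_i(x_{Q'})$, then

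$$\sum_i\bar a_i^TR_i(z_i,z_i')\le kL(9+6D),\qquad D=\max_i\frac{|z_i'-z_i|}{\rho_i}. \tag{13}$$

**Proof.** If $J$ is empty, take $\bar a=0$. Otherwise fix $j\in J$, and consider the last proper ancestor of $Q$ at which block $j$ was bisected. Let $\sigma$ be its shape, and let $a^j$ and $\zeta$ be its scaled multiplier and base point from Property 4.2. Then $\sigma_i\ge\rho_i$ for all $i$, and $\sigma_j=2\rho_j$. Hence

$$\sum_i\|a_i^j\|\rho_i^2\le\sum_i\|a^j_i\|\sigma_i^2=1,\qquad\|a_j^j\|\rho_j^2\ge\frac1{8k}. \tag{14}$$

Both $z$ and the arguments of the ancestor's relaxed solution lie in the ancestor's box. Property 4.1(a) therefore gives $|z_i-\zeta_i|\le2\sigma_i$.

When $Q'$ is branched, $f(x_{Q'})$ is smaller than the current $U$. It is thus also smaller than the value of $U$ used at the ancestor, and the ancestor's inequality (8) applies to $x_{Q'}$. By (4) and (14),

$$\sum_i (a_i^j)^TR_i(\zeta_i,z_i')\le L+2L(D+2).$$

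Now use the identity

$$R_i(z_i,z_i')=R_i(\zeta_i,z_i')-R_i(\zeta_i,z_i)-\big(\varphi_i'(z_i)-\varphi_i'(\zeta_i)\big)(z_i'-z_i).$$

By (2), the last two terms have norms at most $4L\sigma_i^2$ and $4LD\sigma_i^2$. It follows from (14) that

$$\sum_i(a_i^j)^TR_i(z_i,z_i')\le L(9+6D). \tag{15}$$

Put $\bar a=\sum_{j\in J}t_ja^j$ with $t_j\in[0,1]$. For any such coefficients, (14) and (15) imply (13) and the first part of (12).

It remains to avoid cancellation. Fix $i\in J$ and all coefficients except $t_i$. If two values of $t_i$ both give $\|\bar a_i\|\rho_i^2<1/(32k^2)$, then by (14) they differ by less than $1/(2k)$. Thus the coefficient vectors that violate the $i$th lower bound in (12) have measure at most $1/(2k)$ in $[0,1]^J$. The union of these sets has measure at most $1/2$, so a suitable choice exists. This choice does not depend on $Q'$. □

**Lemma 6.2.** Put

$$\Gamma=1664\,k^3L/\mu,\qquad K=(2\Gamma+2)^d\prod_iM_i(p_i+1)^{\nu_i}.$$

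At most $K\prod_i\rho_i^{-\nu_i}$ boxes of shape $\rho$ are branched.

**Proof.** Label each branched box of shape $\rho$ by the classes, at scale $\rho_i$, of its pairs $(z_i,\bar a_i)$, $i\in J$. By Lemma 4.1, the number of labels is at most $\prod_iM_i((p_i+1)/\rho_i)^{\nu_i}$.

Let $Q$ be the first box branched with a given label, and let $Q'$ be another box with that label. We claim that $D\le\Gamma$ in (13).

Suppose that $D\ge2$, since otherwise the claim is clear. For $i\notin J$ we have $\rho_i=1$ and $|z_i'-z_i|\le1$. Hence the maximum defining $D$ is attained in $J$. Moreover, by (2),

$$\bar a_i^TR_i(z_i,z_i')\ge-L\|\bar a_i\|\rho_i^2\qquad\forall i\notin J.$$

Apply (10) to the blocks in $J$, and keep the positive term only for a block attaining $D$. Using (12) and $(D-1)^2\ge D^2/4$, we obtain

$$\sum_i\bar a_i^TR_i(z_i,z_i')\ \ge\ \frac{\mu D^2}{128k^2}-kL(2D+1).$$

Comparison with (13) gives

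$$\frac{\mu D^2}{128k^2}\le kL(10+8D)\le13kLD,$$

which proves the claim.

Every box with this label therefore meets the set $\{z':|z_i'-z_i|\le\Gamma\rho_i\ \forall i\}$. At most $(2\Gamma+2)^d$ dyadic boxes of shape $\rho$ do so, and no box occurs twice in the tree. □

**Theorem 6.2. (Upper Bound)** Assume Conditions (B). For every $\epsilon>0$, every selection rule in Step 1, and every choice of solutions and multipliers, the MB algorithm solves at most

$$\big(1+2^d4^kK\big)\,\max\{1,\,12L/\epsilon\}^{\nu/2}$$

convex subproblems. The constant $K$ depends only on $\varphi_1,\dots,\varphi_k$ and $L$. It is independent of $n$, $X$, $f$ and the affine maps $z_i,w_i$.

**Proof.** Write $\rho_i=2^{n_i}\delta$. By Property 4.1, a box of shape $\rho$ requires at most

$$1+\max_in_i\le\prod_i(1+n_i)$$

subproblems, and the same bound holds for each of its children. The root requires at most $1+\log_2(1/\delta)\le\delta^{-\nu}$. Every other box is one of the at most $2^d$ children of a branched box. By Lemma 6.2 and $\nu_i\ge1$, the total is at most

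$$\delta^{-\nu}+2^dK\delta^{-\nu}\prod_{i=1}^k\sum_{n_i\ge0}(1+n_i)2^{-n_i}=\big(1+2^d4^kK\big)\,\delta^{-\nu}.$$

The bound on $\delta^{-2}$ in Section 2 completes the proof. □

**Remark 6.1.** The theorem needs no feasibility assumption, no constraint qualification and no bound on the multipliers. Only the ratios of the multipliers enter the algorithm.

## 7. A Lower Bound for All Algorithms

We now allow any algorithm that knows $f$, $\varphi_i$, $z_i$ and $w_i$, and learns about $X$ through *convex subproblems*. A subproblem minimizes a convex function over $X\cap T$ subject to finitely many convex constraints, where $T$ is a closed convex set. The algorithm chooses all these data adaptively, and the functions are finite on $\mathbb R^n$.

The answer is a minimizer or a statement of infeasibility. It may be accompanied by multipliers, that is, by one inequality $G\ge0$ valid on $X\cap T$, where $G$ is convex, as in (7). The algorithm must work for all valid answers. This model includes the MB algorithm, and it includes separation from $X$ by projection.

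**Theorem 7.1. (Lower Bound)** Fix maps $\varphi_i$ satisfying Condition (B)(c), with $q\ge1$. Let $x=(z_1,w_1,\dots,z_k,w_k)$ and $f=0$. There is $c>0$ such that, for all sufficiently small $\epsilon$, every algorithm that solves (1) to tolerance $\epsilon$ for all polytopes $X$ satisfying Conditions (B) uses at least $c\,\epsilon^{-q/2}$ convex subproblems in the worst case. This also holds for randomized algorithms that succeed with probability at least $2/3$.

**Proof.** *(i) Construction.* Choose $a_i$ with $\|a_i\|=1$ and $z_i^\circ$ at which $q_i$ is attained. By continuity, $z_i^\circ$ can be taken in the interior of $Z_i$. Put $g(z)=\sum_ia_i^T\varphi_i(z_i)$. There are $\kappa>0$ and a $q$-dimensional ball in $\prod_iZ_i$ on which $g(z)+\kappa\|z\|_2^2$ is concave.

Let $\tau^2=8k\epsilon/\kappa$. For small $\epsilon$, the ball contains $N\ge c'\epsilon^{-q/2}$ points $z^1,\dots,z^N$ at mutual Euclidean distances at least $\tau$, where $c'>0$ is constant and $N\ge2$. Let $y^j$ be the point with arguments $z^j$ and $w_i=\varphi_i(z_i^j)$. With $\lambda$ ranging over probability vectors, define

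$$X_0=\Big\{\sum_l\lambda_ly^l:\ \lambda_l\le\tfrac12\ \ \forall l\Big\},\qquad X_j=\Big\{\sum_l\lambda_ly^l:\ \lambda_l\le\tfrac12\ \ \forall l\ne j\Big\}.$$

Each $X_j$, $j\ge1$, contains $X_0$ and the feasible point $y^j$.

*(ii) The set $X_0$ has no $\epsilon$-feasible point.* Let $x=\sum_l\lambda_ly^l$ with all $\lambda_l\le\frac12$, and let $\bar z=\sum_l\lambda_lz^l$. By Jensen's inequality,

$$\sum_ia_i^Th_i(x)=g(\bar z)-\sum_l\lambda_lg(z^l)\ \ge\ \frac\kappa2\sum_{l,l'}\lambda_l\lambda_{l'}\|z^l-z^{l'}\|_2^2\ \ge\ \frac{\kappa\tau^2}2\Big(1-\sum_l\lambda_l^2\Big)\ \ge\ 2k\epsilon .$$

Thus $|h_i(x)|\ge2\epsilon$ for some $i$.

*(iii) A convex set disjoint from $X_0$ meets at most one $X_j$.* Take points of $X_j$ and $X_{j'}$, $j\neq j'$, with weights $\lambda$ and $\lambda'$. If $\lambda_j\le\frac12$, the first point is in $X_0$. Otherwise $\lambda_j>\frac12\ge\lambda_j'$, and some convex combination of $\lambda$ and $\lambda'$ has $j$th weight exactly $\frac12$. All its weights are then at most $\frac12$. In either case the segment joining the two points meets $X_0$.

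*(iv) The adversary.* Run the algorithm on $X_0$, with fixed valid answers. By (ii), it must declare infeasibility. Each answer exhibits at most one point of $X_0$, and this point lies in every $X_j$. The answer also asserts that $X$ misses at most two convex sets:

- the set of points that satisfy the constraints of the subproblem and improve on the reported value, which is $+\infty$ in the infeasible case;
- the set $\{x\in T:G(x)<0\}$.

By (iii), the answer is valid for all but at most two of the $X_j$. If fewer than $N/2$ subproblems are solved, all answers are valid for some $X_j$. The algorithm then wrongly declares that instance infeasible.

For a randomized algorithm using at most $S$ subproblems, let each $X_j$ give the answer of $X_0$ whenever it is valid. Choose $j$ uniformly at random. The algorithm declares $X_j$ infeasible with probability at least $\frac23(1-2S/N)$. This probability must not exceed $\frac13$, so $S\ge N/4$. □

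## 8. Bilinear and Factorable Problems

**Corollary 8.1.** Assume Conditions (B), with $k$ fixed. Suppose that each block is a product, a quotient whose denominator is bounded away from zero, or a nonaffine twice continuously differentiable function of one variable. In the model of Section 7, the optimal worst-case number of convex subproblems is

$$\Theta(\epsilon^{-k/2})\qquad\text{as }\epsilon\to0,$$

and the MB algorithm attains it. For $k$ products on unit squares and $\epsilon\le1$, the algorithm solves at most $(c_0k^6)^k\,\epsilon^{-k/2}$ subproblems, where $c_0$ is an absolute constant.

**Proof.** The Hessians of $\xi\eta$ and $\xi/\eta$ have determinants $-1$ and $-\eta^{-4}$. Affine scaling preserves inertia, so $p_i=q_i=\nu_i=1$. A nonaffine univariate function has $p_i=0$ and $q_i=\nu_i=1$. Theorems 6.2 and 7.1 now apply with $q=\nu=k$.

For products, take $L=\mu=1$ and $M_i=2$ in Lemma 4.1, with $V$ spanned by $(1,1)$ or $(1,-1)$ according to the sign of $a$. Then $K=4^k(3328k^3+2)^{2k}$. □

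Thus each nonlinear operation in the standard lifting of a factorable program (Ref. 3) contributes $\frac12$ to the worst-case exponent, the tolerance being measured on the lifted equations. The same holds for any bivariate term whose Hessian has negative determinant throughout its domain. An example is $\xi\,g(\eta)$ with $g'$ nowhere zero.

### 8.1. Comparison with Piecewise Convex Relaxations

The order $\epsilon^{-k/2}$ cannot be obtained from a relaxation chosen independently of $X$.

**Property 8.1.** Suppose that a family of convex sets covers

$$\{(\xi,\eta,w):\ \xi,\eta\in[0,1]^k,\ \ w_i=\xi_i\eta_i\ \forall i\},$$

and that $|w_i-\xi_i\eta_i|\le\epsilon$ for all $i$ on every member. Then the family has at least $(32\epsilon)^{-k}$ members.

**Proof.** We may take the members to be closed. At the midpoint of two points of the graph, $w_i-\xi_i\eta_i=\Delta\xi_i\Delta\eta_i/4$. Hence any two graph points in one member satisfy $|\Delta\xi_i\Delta\eta_i|\le4\epsilon$.

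Project the graph points of this member onto the $(\xi_i,\eta_i)$-plane, and let $W$ be the width of the projection in $\xi_i$. If $W=0$, its area is zero. Otherwise, take two points realizing the width. Every point of the projection is at $\xi_i$-distance at least $W/2$ from one of them, and hence at $\eta_i$-distance at most $8\epsilon/W$ from it. The area is thus at most $32\epsilon$.

Each member therefore covers a volume of at most $(32\epsilon)^k$ in $[0,1]^{2k}$. □

### 8.2. Comparison with the GOP Algorithm

Consider the problem

$$\min\ \sum_{i=1}^k(\xi_i^2-\xi_i\eta_i),\qquad\text{s.t.}\quad\xi=\eta,\quad\xi\in[-1,2]^k,\quad\eta\in[0,1]^k .$$

It has $k$ products and optimal value zero. Let $\eta$ be the complicating variables of Ref. 1. The GOP primal problem at $\eta=t$ has solution $\xi=t$ and multiplier $-t$. Its Lagrange function, linearized in $\xi$, is

$$\sum_i(t_i-\eta_i)(\xi_i-t_i).$$

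The minimum of this function over the bounds on $\xi$ is at most $-\|t-\eta\|$. These functions can therefore certify the lower bound $-\epsilon$ only if every $\eta\in[0,1]^k$ is within $\epsilon$ of an iterate. This requires at least $(2\epsilon)^{-k}$ primal problems.

**Remark 8.1.** The lower bound of Theorem 7.1 uses terms with separate arguments. If many products share a few factors, fixing those factors can be cheaper. The two devices can be combined. Divide the ranges of $m$ selected variables into intervals of length $O(\epsilon)$, and put the McCormick inequalities of their products into $X$. If $k'$ products remain, the MB algorithm gives a total of $O(\epsilon^{-m-k'/2})$ subproblems. Optimality for each prescribed pattern of shared factors is not claimed.

## 9. Geometrical Interpretation

For one product, $R(z,z')=(\xi'-\xi)(\eta'-\eta)$. Apart from lower-order terms, (13) says that the boxes branched later avoid two opposite quadrants at $z$. The branched boxes of side $\rho$ with a given sign of the multiplier therefore follow a monotone curve. There are $O(1/\rho)$ of them, although the square contains $1/\rho^2$ boxes.

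For several products, this saving is available only in blocks with a substantial multiplier. Step 4 refines only such blocks, and Lemma 6.1 shows that their savings multiply.

Uniform refinement loses this effect. Let all variables lie in $[0,1]$, and let $X$ impose only $\xi_1=\eta_1$ and $w_1\ge\xi_1^2+2\epsilon$. There is no $\epsilon$-feasible point. Consider a box with all sides equal to $\rho$, where $\rho^2\ge8\epsilon$, whose first square lies on the diagonal. The midpoint of two graph points at the diagonal corners of that square, with the other blocks fixed, lies in $X$. No convex relaxation of the graph can therefore discard the box, and $\rho^{-(2k-1)}$ such boxes survive.

## 10. Quadratic and General Smooth Equations

A scalar quadratic equation whose quadratic part is nonzero, with $n_+$ positive and $n_-$ negative eigenvalues, can be written as a block with $d_i=n_++n_-$ and nonsingular Hessian. Then

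$$q_i=\nu_i=\max\{n_+,n_-\}.$$

Its contribution to the exponent is exactly $\frac12\max\{n_+,n_-\}$, whereas a full grid contributes $\frac12(n_++n_-)$.

For vector-valued blocks, singular Hessians often cannot be avoided. Nevertheless, the two bounds almost always agree.

**Theorem 10.1.** Fix the dimensions $d_i$ and $m_i$. The equality $q_i=\nu_i$ holds:

(a) for Lebesgue-almost every quadratic map $\varphi_i$;

(b) for $\varphi_i+\psi$, where $\varphi_i$ is any map of class $C^4$ near $Z_i$, for Lebesgue-almost every polynomial map $\psi$ of degree at most three.

If all blocks satisfy $q_i=\nu_i$, the optimal worst-case number of convex subproblems is $\Theta(\epsilon^{-\nu/2})$.

**Proof.** The last statement follows from Theorems 6.2 and 7.1. We prove (b) by a transversality count. Drop the block index from $d_i$, $m_i$, $p_i$, $q_i$ and $\nu_i$. Write $\Phi=\varphi+\psi$ and $H(z,a)=\nabla^2(a^T\Phi)(z)$.

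Suppose that $q<\nu$ for $\Phi$. Let $(z,a)$ attain $p$, with $z$ in the relative interior of a face $F$ of the cube. Then $H(z,a)$ has $\nu$ nonpositive eigenvalues, and its kernel $E$ is nontrivial. Consider the linear space of first variations

$$H(z,a')+D_zH(z,a)[u],\qquad a'\in\mathbb R^m,\quad u\text{ parallel to }F .$$

If one of them were negative definite on $E$, then for small $t>0$ the matrix $H(z+tu,a+ta')$ would be negative definite on the sum of the nonpositive eigenspaces of $H(z,a)$. This would give $q\ge\nu$.

The restrictions of the variations to $E$ can therefore be separated from the cone of negative definite forms. Hence there is a positive semidefinite matrix $Y\ne0$ such that

$$H(z,a)Y=0,\qquad\langle H(z,a'),Y\rangle=0\ \ \forall a',\qquad\langle D_zH(z,a)[u],Y\rangle=0\ \ \forall u\text{ parallel to }F. \tag{16}$$

Fix $F$ and the rank $r$ of $Y$, and put $g=dr-r(r-1)/2$. The triples $(z,a,Y)$ with $\|a\|_2=1$ and $\operatorname{tr}Y=1$ form a smooth manifold of dimension

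$$\dim F+(m-1)+(g-1).$$

For a fixed triple, (16) is an affine system in $\psi$. To count its equations, rotate the components of $\Phi$ so that $a$ is the first unit vector.

- The first group imposes $g$ independent conditions on the Hessian of the first component.
- The second group adds one condition on the Hessian of each of the other $m-1$ components.
- The third group imposes $\dim F$ conditions on the third derivative of the first component. They are independent because the cubic polynomial $(u^Ty)(y^TYy)$ in $y$ is nonzero whenever $u\neq0$.

The second and third derivatives of $\psi$ at $z$ can be prescribed freely. Thus the solutions form an affine subspace of codimension $\dim F+(m-1)+g$, which depends in a $C^1$ way on the triple.

The solutions $(z,a,Y,\psi)$ of (16) therefore form a $C^1$ manifold whose dimension is one less than that of the space of maps $\psi$. Its projection onto that space has measure zero. There are finitely many choices of $F$ and $r$, which proves (b).

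For (a), the Hessians do not depend on $z$. The same count applies to the coefficients of the quadratic map, with $z$ and the third group in (16) omitted. □

## Conclusions

For a fixed number $k$ of bilinear equations added to a compact convex program, the optimal worst-case number of convex subproblems is $\Theta(\epsilon^{-k/2})$, where $\epsilon$ is the tolerance on the equations. For terms with separate factors, this halves the exponent needed by the GOP algorithm and by piecewise convex relaxations fixed in advance. The bound is attained by spatial branch and bound when the partition follows the multipliers of the primal problems. For general twice continuously differentiable blocks, the optimal exponent lies between $q/2$ and $\nu/2$, and these values are generically equal in the sense of Theorem 10.1.

The analysis counts exactly solved convex subproblems, not bit operations. The constants are large, and no computational claim is made. It remains to determine the exact exponent for degenerate blocks with $q_i<\nu_i$, such as several products with a common factor.
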